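# NEAR BEST $m$-TERM APPROXIMATION BY GREEDY PRUNING: THE MULTIVARIATE HAAR BASIS IN $L_p$, $1<p<\infty$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For the tensor product Haar basis of $L_p([0,1)^d)$, $1<p<\infty$, keeping the $m$ largest coefficients can be worse than the best $m$-term approximation by a factor of order $(\log m)^{(d-1)|1/2-1/p|}$. We construct a greedy type algorithm that uses at most $m$ terms and, for every function, loses only a factor depending on $p$ and $d$. This solves a problem of Temlyakov. The algorithm prunes a list of the $m(\log m)^{O(1)}$ largest coefficients. Given that list, a variant needs $O(m^{1+\varepsilon})$ operations, with a factor that also depends on $\varepsilon$. For finite expansions the number of terms may be replaced by their total weight, with arbitrary positive weights. For $p\ge2$ the error bounds extend to tensor products of arbitrary greedy bases. For $p<2$ we show, assuming the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$, that no polynomial time algorithm does the same for all tensor products of finite greedy systems.

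## 1. Introduction

This paper is about finding a nearly best $m$-term approximant with regard to a tensor product basis. We first recall what thresholding achieves.

Let $1<p<\infty$ and let $\Phi=\{\varphi_n\}$ be a normalized unconditional basic sequence in $L_p$. For $f=\sum c_n\varphi_n$ put $S_\Lambda f:=\sum_{n\in\Lambda}c_n\varphi_n$ and
$$\sigma_m(f,\Phi)_p:=\inf_{|\Lambda|\le m,\ a_n}\Big\|f-\sum_{n\in\Lambda}a_n\varphi_n\Big\|_p .$$
The Thresholding Greedy Algorithm (TGA) returns $G_m(f):=S_\Lambda f$, where $\Lambda$ carries $m$ largest of the numbers $|c_n|$. A basis is *greedy* [KT] if $\|f-G_m(f)\|_p\le C\sigma_m(f,\Phi)_p$ for all $f$ and $m$.

Temlyakov [T1] proved that the univariate Haar basis $\mathcal H_p=\{H_{k,p}\}$, normalized in $L_p([0,1))$, is greedy and satisfies
$$\Big\|\sum_{k\in\Lambda}H_{k,p}\Big\|_p\asymp|\Lambda|^{1/p}.\tag{1.1}$$
Its $d$-fold tensor product $\mathcal H_p^d$ is not greedy if $d\ge2$ and $p\ne2$. The loss is governed by the exponent $h:=(d-1)|1/2-1/p|$. The following result is due to Temlyakov [T2] and Wojtaszczyk [W] for the Haar basis, and to Kerkyacharian, Picard and Temlyakov [KPT] in general. We write $\log$ for $\log_2$.

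**Theorem A.** *Let $\Psi$ be a greedy basis of $L_p([0,1))$, $1<p<\infty$, and let $\Psi^d=\{\psi_n\}$ be its tensor power. Put $(h_1,h_2):=(0,h)$ if $p\ge2$ and $(h_1,h_2):=(h,0)$ if $p<2$. For $|\Lambda|=m$,*
$$m^{1/p}(\log 2m)^{-h_1}\min_{n\in\Lambda}|c_n|\ll\Big\|\sum_{n\in\Lambda}c_n\psi_n\Big\|_p\ll m^{1/p}(\log 2m)^{h_2}\max_{n\in\Lambda}|c_n|.$$
*Consequently,*
$$\|f-G_m(f)\|_p\ll(\log 2m)^h\,\sigma_m(f,\Psi^d)_p.\tag{1.2}$$
*The implied constants depend on $\Psi$, $p$, $d$.*

For the Haar basis the factor in (1.2) is sharp. Among the open problems of the survey [T3], Temlyakov asked for a greedy type algorithm that realizes near best approximation of individual functions with regard to $\mathcal H_p^d$.

The closest earlier results change either the basis or the number of terms. Kamont [K] found a general Haar system with greedy tensor powers, but it is not equivalent to the dyadic one. For $\mathcal H_p^d$, $1<p\le2$, with the square function norm, the Weak Chebyshev Greedy Algorithm reaches the error $C\sigma_m$ after about $m(\log m)^{hp/(p-1)}$ steps, and this number is sharp [DGHKT]. A bound that allows extra terms does not give a bound with $m$ terms, because $\sigma_m(f)$ may decrease abruptly in $m$. Approximation schemes by dynamic programming are known for Haar systems whose supports form a tree [GH]. The supports of $\mathcal H_p^d$ do not form one.

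We solve the problem in the weighted setting of [KPT, Section 4], which includes the restricted approximation of [CDH]. Given weights $w_n>0$ and $v\ge0$, put $w(\Lambda):=\sum_{n\in\Lambda}w_n$. Define $\sigma_v^w(f,\Phi)_p$ in the same way as $\sigma_m$, using finite sets $\Lambda$ with $w(\Lambda)\le v$.

We now describe the algorithm. By Khintchine's inequality there is $K=K(\Phi,p)$ such that
$$K^{-1}\Big\|\Big(\sum|a_n\varphi_n|^2\Big)^{1/2}\Big\|_p\le\Big\|\sum a_n\varphi_n\Big\|_p\le K\Big\|\Big(\sum|a_n\varphi_n|^2\Big)^{1/2}\Big\|_p.\tag{1.3}$$
This applies to $\Psi^d$, which is unconditional. Let $f=\sum_{n\in Y}c_n\varphi_n$, where $|Y|=N<\infty$ and all $c_n\ne0$. Put $r:=p/2$ and, for $A\subset Y$,
$$g_n:=|c_n\varphi_n|^2,\qquad g_A:=\sum_{n\in A}g_n,\qquad F(A):=\int g_A^r .$$
Up to the factor $K$, the number $F(A)^{1/p}$ is the error caused by discarding the terms in $A$. Define the *share* of an index $n\in B$ and the *price* of a nonempty set $B$ by
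$$\pi(n,B):=\int_{\{g_n>0\}}g_n\,g_B^{r-1},\qquad\lambda(B):=\max_{n\in B}\frac{\pi(n,B)}{w_n}.$$
The shares add up to $F(B)$. They are proportional to the values, on the terms $c_n\varphi_n$, of the norming functional of $S_Bf$ for the square function norm.

If $\Phi=\mathcal H_p^d$, we write $R_n$ for the support of $\varphi_n$. It is a dyadic rectangle, that is, a product of $d$ dyadic intervals, and $g_n$ is constant on it.

**Definition 1 (Pruning Greedy Algorithm, PGA).** Put $A_0:=\emptyset$. As long as $A_{i-1}\ne Y$, let
$$b_i:=\max\Big\{F(A_{i-1}),\ \min_{n\in Y\setminus A_{i-1}}F(\{n\})\Big\},\qquad E_i:=\{n\in Y\setminus A_{i-1}:F(\{n\})\le b_i\}.$$
Choose a nonempty block $B_i\subset E_i$ by the appropriate rule below, and put $A_i:=A_{i-1}\cup B_i$.

(a) *The case $p\ge2$.* Take $B_i:=\{n\}$, where $n\in E_i$ minimizes $\big(F(A_{i-1}\cup\{n\})-F(A_{i-1})\big)/w_n$.

(b) *The case $p<2$, $\Phi=\mathcal H_p^d$.* For each dyadic rectangle $Q$, list the indices $n\in E_i$ with $R_n\subset Q$ in increasing order of $\|g_n\|_1/w_n$, breaking ties by a fixed ordering of $Y$. The *window* $W(Q)$ is the longest initial segment of this list with $F(W(Q))\le2b_i$. *Peel* each window: delete from the current set $B$ an index with the largest $\pi(n,B)/w_n$, and repeat until nothing is left. Let $B_i$ be a set of least price among all the nonempty sets met, the windows included.

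Arrange $Y$ in the order $B_1,B_2,\dots$, with any order inside a block. Let $\Lambda_v$ be the longest final segment with $w(\Lambda_v)\le v$, and put $P_v^w(f):=S_{\Lambda_v}f$. For unit weights we write $P_m(f)$.

Like the TGA, the PGA produces one ordering of the terms that serves all $m$. For $p=2$ and unit weights it is the TGA.

By an *operation* we mean an arithmetic operation, a comparison, taking a power, or finding a dyadic ancestor (of prescribed length, or the smallest one common to two intervals).

**Theorem 1.** *Suppose that either*

(a) *$2\le p<\infty$ and $\Phi$ is any normalized unconditional basic sequence in $L_p$, or*

(b) *$1<p<2$ and $\Phi=\mathcal H_p^d$.*

*Then for all positive weights, all $f$ with $N<\infty$ nonzero coefficients, and all $v\ge0$,*
$$\|f-P_v^w(f)\|_p\le CK^2\sigma_v^w(f,\Phi)_p,$$
*where $C=C(p)$ in case* (a) *and $C=C(d)$ in case* (b)*. In case* (a) *the PGA needs $O(N^2)$ evaluations of $F$. For $\mathcal H_p^d$, $1<p<\infty$, it needs $O(N^{2d+3})$ operations.*

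It is shown in [KPT] that the TGA is near best in the weighted sense only if the basis is democratic with respect to $w$. Theorem 1 needs no relation between the weights and the basis.

We prove Theorem 1 in Section 2. The main difficulty is case (b), where it is profitable to discard terms whose supports overlap heavily. This is a form of the minimum $k$-union problem. For general families of sets, no efficient constant factor algorithm for that problem is known (see [CDM], and [RZ] for unit squares). The new ingredient that makes dyadic rectangles tractable is the covering Lemma 2.1.

In Section 3 we pass to arbitrary functions and reduce the number of operations.

**Theorem 2.** *Let $m\ge1$, $N:=m+\lceil m(\log 2m)^{ph}\rceil$ and $f\in L_p([0,1)^d)$.*

(i) *Let $\Psi=\mathcal H_p$ with $1<p<\infty$, or let $\Psi$ be any greedy basis of $L_p([0,1))$ with $2\le p<\infty$. Then*
$$\|f-P_m(G_N(f))\|_p\le C(\Psi,p,d)\,\sigma_m(f,\Psi^d)_p .$$

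(ii) *Let $1<p<\infty$ and $\varepsilon>0$. Given $N$ largest coefficients of $f$ with regard to $\mathcal H_p^d$, one can select in $O(m^{1+\varepsilon})$ operations a set $\Lambda$ such that $|\Lambda|\le m$ and*
$$\|f-S_\Lambda f\|_p\le C(p,d,\varepsilon)\,\sigma_m(f,\mathcal H_p^d)_p .$$

If $\Psi$ is equivalent to $\mathcal H_p$, as the usual wavelet bases are, then $\Psi^d$ is equivalent to $\mathcal H_p^d$ by Fubini's theorem. The Haar statements therefore transfer to $\Psi^d$: one runs the Haar algorithm on the same coefficients.

In Section 4 we give a conditional hardness result. It indicates that, for $p<2$, unconditionality and democracy of the factors cannot replace the geometry of the Haar basis.

## 2. Proof of Theorem 1

The set function $F^{1/p}$ is increasing and subadditive. If $r\le1$, then $F$ itself is subadditive, and $\pi(n,B)$ decreases as $B$ grows.

We use the strong maximal theorem in the following form. If each member of a family $\mathcal R$ of dyadic rectangles in $[0,1)^d$ has at least half of its volume in a set $E$, then
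$$\Big|\bigcup_{R\in\mathcal R}R\Big|\le4^{d+1}|E|.\tag{2.1}$$
Indeed, Doob's inequality in each variable bounds the $L_2$ norm of the dyadic strong maximal operator by $2^d$.

The first lemma cuts a family of rectangles into parts that lie in small rectangles, while preserving the total overlap up to a constant. The half-covering rule in its proof is in the spirit of Córdoba and Fefferman [CoF].

**Lemma 2.1.** *Let $\mathcal R$ be a finite family of dyadic rectangles in $[0,1)^d$, with repetitions allowed, and let $U$ be its union. There are a partition of $\mathcal R$ into subfamilies with unions $U_\nu$, and dyadic rectangles $Q_\nu\supset U_\nu$, such that*
$$\max_\nu|Q_\nu|\le C_d|U|,\qquad\sum_\nu|U_\nu|\le C_d|U|.$$

*Proof.* We use induction on $d$. For $d=1$, group the intervals under the maximal ones. This gives $C_1=1$.

Let $d\ge2$. Write each rectangle as $I\times J$, where $I$ is an interval and the *base* $J$ is a rectangle in $[0,1)^{d-1}$. For a set $T$, let $T^y:=\{x:(x,y)\in T\}$. Put $\Theta_k:=\{y:|U^y|\ge2^k\}$. Then
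$$\sum_{k\in\mathbb Z}2^k|\Theta_k|\le2|U|.\tag{2.2}$$

We assign the rectangles, one at a time, to classes $k\le0$. At the same time we build sets $T_k\subset U$, all initially empty. Call a point $y$ *full for $k$* if currently $|T_k^y|>2^k$.

Given $I\times J$, take the least $k$ such that $|I|\le2^k\le1$ and at least half of $J$ is not full for $k$. Such a $k$ exists because no point is ever full for $0$. Assign the rectangle to class $k$, and add to $T_k$ the set
$$I\times\{y\in J:\ y\text{ is not full for }k\}.$$
At the end of this process, the following hold for every $y$ and every rectangle $R=I\times J$ of class $k$:
$$|T_k^y|\le2^{k+1},\qquad|R\cap T_k|\ge|R|/2,\qquad|J\cap\Theta_{k-1}|\ge|J|/2.\tag{2.3}$$
The first two inequalities are immediate from the rule. For the third, if $|I|=2^k$, then $J\subset\Theta_k\subset\Theta_{k-1}$. Otherwise $k-1$ was rejected, so more than half of $J$ was full for $k-1$. These points lie in $\Theta_{k-1}$ because $T_{k-1}\subset U$.

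Let $\Pi_k$ be the union of the bases in class $k$. By (2.3) and (2.1) in dimension $d-1$, we have $|\Pi_k|\le4^d|\Theta_{k-1}|$. Hence, by (2.2),
$$\sum_k2^k|\Pi_k|\le4^{d+1}|U|.\tag{2.4}$$
Apply the induction hypothesis to the bases in class $k$. We obtain groups with unions $\Pi_{k,\nu}$, contained in dyadic rectangles $Q_{k,\nu}$, such that
$$|Q_{k,\nu}|\le C_{d-1}|\Pi_k|,\qquad\sum_\nu|\Pi_{k,\nu}|\le C_{d-1}|\Pi_k|.$$
Let $U_{k,\nu}$ be the union of the corresponding rectangles $I\times J$. By (2.3), each of them has at least half of its volume in $T_k\cap([0,1)\times\Pi_{k,\nu})$. This set has measure at most $2^{k+1}|\Pi_{k,\nu}|$. So (2.1) and (2.4) give
$$\sum_{k,\nu}|U_{k,\nu}|\le4^{d+1}C_{d-1}\sum_k2^{k+1}|\Pi_k|\le2\cdot4^{2d+2}C_{d-1}|U|.$$

Finally, split the group $(k,\nu)$ according to the dyadic interval $I^*$ of length $2^k$ that contains $I$. The resulting unions are disjoint, so the sum of the measures does not change. Each of them lies in a rectangle $I^*\times Q_{k,\nu}$, whose volume is at most $4^{d+1}C_{d-1}|U|$ by (2.4). We may take $C_d:=2\cdot4^{2d+2}C_{d-1}$. ∎

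The next lemma adapts the peeling argument for dense subgraphs ([C]; see also [CQT]).

**Lemma 2.2.** *Let $r<1$, and let $W=W_0\supset W_1\supset\dots$ be the sets met in peeling $W$. For every nonempty $Z\subset W$,*
$$\min_{l:\,W_l\ne\emptyset}\lambda(W_l)\le\frac{F(Z)}{r\,w(Z)}.$$

*Proof.* Let $n_l$ be the index deleted from $W_l$. By concavity, $ryx^{r-1}\le x^r-(x-y)^r$ for $0<y\le x$. Therefore, if $n_l\in Z$,
$$\lambda(W_l)w_{n_l}=\pi(n_l,W_l)\le\pi(n_l,Z\cap W_l)\le r^{-1}\big(F(Z\cap W_l)-F(Z\cap W_{l+1})\big).$$
Sum over these $l$. ∎

We now compare the chosen block with an arbitrary set, which need not lie in any window.

**Lemma 2.3.** *In case* (b)*, let $X\subset Y\setminus A_{i-1}$ be nonempty and $F(X)\le b_i$. Then*
$$\lambda(B_i)\le C'_d\,F(X)/w(X).$$

*Proof.* Note that $X\subset E_i$ and $1/2<r<1$. Write $U(Z):=\bigcup_{n\in Z}R_n$. By Hölder's inequality,
$$F(Z)\le|U(Z)|^{1-r}\|g_Z\|_1^r.\tag{2.5}$$

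We begin with the level set decomposition of Chang and Fefferman [ChF]. Let $\Omega_j:=\{g_X>2^j\}$, $j\in\mathbb Z$. Then
$$\sum_j2^{jr}|\Omega_j|\le(1-2^{-r})^{-1}F(X)\le4F(X).$$
Put $n\in X$ into $X_j$ if $j$ is the largest integer with $|R_n\cap\Omega_j|\ge|R_n|/2$. By (2.1), $|U(X_j)|\le4^{d+1}|\Omega_j|$. For $n\in X_j$, more than half of $R_n$ lies outside $\Omega_{j+1}$. Hence, for every $Z\subset X_j$,
$$\|g_Z\|_1\le2\int_{U(Z)\setminus\Omega_{j+1}}g_Z\le2^{j+2}|U(Z)|.\tag{2.6}$$

By Lemma 2.1, split each nonempty $X_j$ into sets $X_{j,\nu}$ with $U(X_{j,\nu})\subset Q_{j,\nu}$. With $a:=4^{d+2}C_d$ we obtain
$$\sum_{j,\nu}2^{jr}|U(X_{j,\nu})|\le aF(X),\qquad2^{jr}|Q_{j,\nu}|\le aF(X)\le ab_i.$$
Put $\rho:=aF(X)/w(X)$. The weights of the sets $X_{j,\nu}$ add up to $w(X)$. So there are a nonempty $X'=X_{j,\nu}$ and a rectangle $Q=Q_{j,\nu}$ with
$$2^{jr}|U(X')|\le\rho\,w(X'),\qquad|Q|\le a2^{-jr}b_i.\tag{2.7}$$
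Let
$$\tau:=8\rho\,2^{j(1-r)},\qquad X'':=\{n\in X':\|g_n\|_1\le\tau w_n\}.$$
By (2.6) and (2.7), $\|g_{X'}\|_1\le\tau w(X')/2$. Therefore $w(X'')\ge w(X')/2$.

We claim that the window $W:=W(Q)$ contains a nonempty set $Z$ with $F(Z)\le8a\rho\,w(Z)$.

If $X''\subset W$, take $Z:=X''$. Indeed, (2.5)–(2.7) give
$$F(X'')\le F(X')\le4\cdot2^{jr}|U(X')|\le8\rho\,w(X'').$$

Otherwise some member of $X''$ comes after $W$ in the list for $Q$. By the ordering of the list, $\|g_W\|_1\le\tau w(W)$. Adding the next index of the list to $W$ makes $F$ exceed $2b_i$, and that index belongs to $E_i$. Since $F$ is subadditive, $F(W)>b_i$. Raising (2.5) to the power $1/r$ and using (2.7), we get
$$F(W)\le\Big(\frac{|Q|}{F(W)}\Big)^{(1-r)/r}\|g_W\|_1\le a2^{-j(1-r)}\tau\,w(W)=8a\rho\,w(W).$$
So we may take $Z:=W$.

This proves the claim. Lemma 2.2 now gives $\lambda(B_i)\le16a\rho$. ∎

**Lemma 2.4.** *In cases* (a) *and* (b)*, for every $O\subset Y$ there is $t$ such that*
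$$w(A_t)\ge w(O),\qquad F(A_t)^{1/p}\le C\,F(O)^{1/p},$$
*with $C$ as in Theorem 1.*

*Proof.* We may assume that $O\ne\emptyset$. Put $V:=F(O)>0$. Let $t$ be the first index with $w(A_t)\ge w(O)$, and put $A:=A_{t-1}$ and $X:=O\setminus A$. Since $w(A)<w(O)$, we have
$$w(A\setminus O)<w(X).\tag{2.8}$$
In particular $X\ne\emptyset$, and so $b_i\le\max\{F(A_{i-1}),V\}$ for $i\le t$. In both cases $F(B_i)\le2b_i$. Therefore
$$F(A_i)\le3^p\max\{F(A_{i-1}),V\},\qquad i\le t.\tag{2.9}$$
Thus it suffices to prove $F(A)\ll V$, and we may assume $F(A)\ge V$.

Let $s\le t-1$ be the first index with $F(A_s)\ge V$, and put $D:=A\setminus(A_s\cup O)$. By (2.9) and (2.8),
$$F(A_s\cup O)\le4^pV,\qquad w(D)\le w(X).\tag{2.10}$$
Each element of $D$ lies in a block $B_i$ with $s<i<t$. For these $i$ we have $F(X)\le V\le b_i$, and hence $X\subset E_i$.

*Case* (b). For $n\in D\cap B_i$, Lemma 2.3 gives
$$\pi(n,A)\le\pi(n,B_i)\le C'_dV\,w_n/w(X).$$
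For $n\in A\setminus D$ we use $\pi(n,A)\le\pi(n,A\setminus D)$. Summing the shares and applying (2.10), we obtain
$$F(A)\le C'_dV+F(A\setminus D)\le(C'_d+16)V.$$

*Case* (a). This argument is modelled on the analysis of greedy load balancing in [AAG]. For $n\notin Z$ let $\Delta(n,Z):=F(Z\cup\{n\})-F(Z)$. Since $r\ge1$, this quantity increases with $Z$. In particular,
$$\sum_{k\in X}\Delta(k,A)\le F(A\cup O)-F(A).$$
If $B_i=\{n_i\}\subset D$, then $\Delta(n_i,A_{i-1})/w_{n_i}\le\Delta(k,A)/w_k$ for every $k\in X$. Therefore
$$\Delta(n_i,D\cap A_{i-1})\le\Delta(n_i,A_{i-1})\le\frac{w_{n_i}}{w(X)}\big(F(A\cup O)-F(A)\big).$$
The left sides add up to $F(D)$. By (2.10),
$$2F(D)\le F(D)+F(A)\le F(A\cup O)\le\big(F(D)^{1/p}+4V^{1/p}\big)^p.$$
Hence $F(D)^{1/p}\le4(2^{1/p}-1)^{-1}V^{1/p}$. It remains to note that $F(A)^{1/p}\le F(D)^{1/p}+4V^{1/p}$. ∎

*Proof of Theorem 1.* Let $w(\Gamma)\le v$, and apply Lemma 2.4 to $O:=Y\setminus\Gamma$. The set $Y\setminus A_t$ is a final segment of weight at most $v$, so $Y\setminus\Lambda_v\subset A_t$. By (1.3), for any coefficients $a_n$,
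$$\|f-P_v^w(f)\|_p\le KF(A_t)^{1/p}\le CKF(O)^{1/p}\le CK^2\Big\|f-\sum_{n\in\Gamma}a_n\varphi_n\Big\|_p.$$

It remains to count the work. There are at most $N$ steps, and in case (a) each step needs $O(N)$ values of $F$.

For $\mathcal H_p^d$, all the $g_n$ are constant on the cells of a grid with at most $(2N+1)^d$ cells. The window $W(Q)$ depends on $Q$ only through the set $\{n\in Y:R_n\subset Q\}$. We may therefore assume that each side of $Q$ is the smallest dyadic interval containing some two, possibly equal, of the corresponding sides of the $R_n$. There are fewer than $2N$ such intervals in each variable, so at most $(2N)^d$ windows are needed. Forming and peeling one window takes $O(N^{d+2})$ operations. The total is $O(N^{2d+3})$, which also covers rule (a). ∎

## 3. Proof of Theorem 2

We first show that thresholding is safe as a preliminary step.

**Lemma 3.1.** *Let $\Psi$ be a greedy basis of $L_p([0,1))$, $1<p<\infty$, and let $N$ be as in Theorem 2. Then*
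$$\|f-G_N(f)\|_p+\sigma_m(G_N(f),\Psi^d)_p\ll\sigma_m(f,\Psi^d)_p.$$

*Proof.* Let $G_N(f)=S_Yf$, where $|Y|=N$, and put $\theta:=\min_{n\in Y}|c_n|$. Take any $\Gamma$ with $|\Gamma|\le m$ and any coefficients $a_n$. Put $e:=\|f-\sum_{n\in\Gamma}a_n\psi_n\|_p$.

By unconditionality, $\|S_Xf\|_p\ll e$ whenever $X\cap\Gamma=\emptyset$. Thus $\|f-S_{Y\cup\Gamma}f\|_p\ll e$ and
$$\sigma_m(S_Yf,\Psi^d)_p\le\|S_{Y\setminus\Gamma}f\|_p\ll e.$$
Further, $|Y\setminus\Gamma|\ge m(\log2m)^{ph}$ and $\log2N\ll\log2m$. Since $h_1+h_2=h$, Theorem A gives
$$\|S_{\Gamma\setminus Y}f\|_p\ll\theta m^{1/p}(\log2m)^{h_2}\ll\|S_{Y\setminus\Gamma}f\|_p\ll e.$$
Hence $\|f-S_Yf\|_p\ll e$. ∎

Part (i) of Theorem 2 follows from Lemma 3.1 and Theorem 1.

For part (ii) we return to a Haar polynomial with index set $Y$, $|Y|=N$, and split it into small, essentially independent parts. Fix $0<\gamma<1$ and put $l:=\lceil\gamma\log2N\rceil$. If $R_n$ has side lengths $2^{-s_1},\dots,2^{-s_d}$, put $k_i:=\lfloor s_i/l\rfloor$. Let $Q(n)\supset R_n$ be the dyadic rectangle with side lengths $2^{-k_il}$.

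Call the sets on which $Q(n)$ is constant *clusters*, and denote them by $Y_\mu$. Each cluster has at most $2^{dl}\le2^d(2N)^{d\gamma}$ elements.

**Lemma 3.2.** *For $1<p<\infty$ and all $A\subset Y$,*
$$F(A)\asymp\sum_\mu F(A\cap Y_\mu),$$
*with constants depending only on $p$, $d$, $\gamma$.*

*Proof.* Let $q:=1+\lceil(2p+6)/\gamma\rceil$, and colour each cluster by $(k_1,\dots,k_d)$ modulo $q$. There are $q^d$ colours. Each side of the asserted relation is comparable to its largest value on a one-coloured part of $A$. So we may assume that $A$ has one colour.

Let $n,n'\in A$ lie in different clusters. Then either $R_n\cap R_{n'}=\emptyset$, or $|s_i-s_i'|>(q-1)l$ for some $i$. In both cases
$$|R_n\cap R_{n'}|^2\le N^{-2p-6}|R_n||R_{n'}|.$$
Consequently,
$$\int(g_ng_{n'})^{r/2}\le N^{-p-3}\max_{k\in A}F(\{k\}).$$

At each point let $x\ge y$ be the two largest of the numbers $g_{A\cap Y_\mu}$, with $y:=0$ if there is only one cluster. Then
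$$y^r\le(xy)^{r/2}\le N^r\sum(g_ng_{n'})^{r/2},$$
where the sum is over the pairs just considered. It follows that $\int y^r\le N^{-r-1}\int x^r$. We also have
$$x^r\le g_A^r\le2^r(x^r+N^ry^r),\qquad x^r\le\sum_\mu g_{A\cap Y_\mu}^r\le x^r+Ny^r.$$
So both sides of the asserted relation are comparable to $\int x^r$. ∎

**Theorem 3.1.** *Let $1<p<\infty$ and $\varepsilon>0$. Suppose we are given positive weights, a number $v\ge0$, and a function $f$ with $N<\infty$ nonzero coefficients with regard to $\mathcal H_p^d$. In $O(N^{1+\varepsilon})$ operations one can find $\Lambda$ such that*
$$w(\Lambda)\le v,\qquad\|f-S_\Lambda f\|_p\le C(p,d,\varepsilon)\,\sigma_v^w(f,\mathcal H_p^d)_p.$$

*Proof.* We may assume that $v<w(Y)$. Choose $\gamma$ with $d(2d+2)\gamma\le\varepsilon$, and run the PGA in each cluster separately. This takes
$$O\Big(N\log 2N+\sum_\mu|Y_\mu|^{2d+3}\Big)=O(N^{1+\varepsilon})$$
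operations and produces chains $\emptyset=A_{\mu,0}\subset A_{\mu,1}\subset\dots$ ending at $Y_\mu$.

Consider the following problem: choose one set from each chain so that the total weight is at least $w(Y)-v$ and the total cost $\sum_\mu F(A_{\mu,t_\mu})$ is least. Let $V^*$ be this least cost. Apply Lemma 2.4 to each $O\cap Y_\mu$, and then Lemma 3.2. We get
$$V^*\ll F(O)\quad\text{whenever } O\subset Y\text{ and } w(Y\setminus O)\le v.\tag{3.1}$$

This is a multiple-choice knapsack problem, and we use its standard relaxation [SZ]. Let $\beta$ be one of the at most $N$ positive costs that occur. Allow only sets of cost at most $\beta$, but permit convex combinations within each chain. Let $V(\beta)$ be the relaxed minimum, which is infinite if the required weight cannot be reached.

To compute $V(\beta)$, form for each chain the lower convex envelope of its allowed points (weight, cost). Take the edges of these envelopes in order of increasing slope until the required weight is reached. This needs $O(N\log2N)$ operations. Only the last edge can be used fractionally. Taking it in full gives an admissible choice of cost at most $V(\beta)+\beta$.

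If $\beta$ is the largest cost in an optimal choice, then $\max\{\beta,V(\beta)\}\le V^*$. Since $V(\beta)$ is nonincreasing, bisection finds the minimum of $\max\{\beta,V(\beta)\}$ in $O(\log2N)$ trials. We thus obtain an admissible choice of cost at most $2V^*$.

Let $\Lambda$ be the complement in $Y$ of the union of the chosen sets. Then $w(\Lambda)\le v$, and $F(Y\setminus\Lambda)\ll V^*$ by Lemma 3.2. Now (3.1) and (1.3) complete the proof. ∎

To obtain part (ii) of Theorem 2, apply Theorem 3.1 to $G_N(f)$ with unit weights and with $\varepsilon/2$ in place of $\varepsilon$. Then use Lemma 3.1. ∎

## 4. Finite greedy systems in the case $1<p<2$

**Definition 4.1.** A finite system $\Psi\subset L_p([0,1))$ is a *$K$-greedy system* if, after normalization, it satisfies (1.3) and
$$K^{-1}|\Lambda|^{1/p}\le\Big\|\sum_{n\in\Lambda}\psi_n\Big\|_p\le K|\Lambda|^{1/p}\quad\text{for all }\Lambda.$$

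By [KT], such a system is a greedy basis of its span, with a constant depending only on $K$. For $p\ge2$, Theorem 1 applies uniformly to the products $\Psi\times\mathcal H_p$. We show that for $p<2$ an efficient algorithm of this generality would contradict a standard complexity hypothesis.

Let $T$ be the transition matrix of the random walk on a regular undirected graph with $q$ vertices. Inner products and norms on the vertex set refer to the uniform probability measure.

**Small-Set Expansion Hypothesis** ([RS]; see [RST]). *For every $\eta>0$ there is $\delta>0$ such that it is NP-hard to distinguish between the following cases.*

(Yes) *Some set $\Sigma$ of $\delta q$ vertices satisfies $\langle T\chi_\Sigma,\chi_\Sigma\rangle\ge(1-\eta)\delta$.*

(No) *Every set $\Sigma$ of $\delta q$ vertices satisfies $\langle T\chi_\Sigma,\chi_\Sigma\rangle\le\eta\delta$.*

Let $\mathcal H_\infty$ be the Haar system normalized in $L_\infty$. Write $h_I$ for its element of mean zero with support $I$, and put $h_{I\times J}:=h_I\otimes h_J$.

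**Theorem 4.1.** *Let $1<p<2$. Assume the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$. There is $K=K(p)$ such that, whatever the constant $C$, no polynomial time algorithm solves the following problem.*

*The input consists of a $K$-greedy system $\Psi$ of step functions with values $0,\pm1$ and rational breakpoints, a finite sum $f$ of elements of $\Psi\times\mathcal H_\infty$, and an integer $m$. The output is a set of at most $m$ elements of $\Psi\times\mathcal H_\infty$ whose span lies within $L_p$ distance $C\sigma_m(f,\Psi\times\mathcal H_\infty)_p$ of $f$.*

*Proof.* Fix $C$. Let $L$ be a large integer, to be chosen in terms of $C$ and $p$. Put
$$M:=L2^L,\qquad\eta:=(36M^3L^2)^{-1},$$
and take $\delta$ from the hypothesis. We may assume that $\delta q$ is an integer and $\delta q\ge2$.

I. *The system.* Let $u_0$ be a uniformly distributed vertex. Given $u_0$, let $u_1,\dots,u_L$ be independent random neighbours of it. (Independent neighbours are used in a similar way in [LRV].) Each $u_j$ is uniformly distributed. Let $\Omega$ be this finite probability space. We identify $\Omega\times[0,1)$ with $[0,1)$ by giving each atom an interval whose length is its probability. Let $\Psi$ consist of the functions
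$$\chi_{\{u_j=u\}}(\omega)\,h_I(t),\qquad u\text{ a vertex},\quad|I|=2^{-j},\quad1\le j\le L.$$

For fixed $\omega$, exactly one of these functions is nonzero for each $I$, and it equals $h_I$. Apply (1.1) and (1.3) for the Haar basis, and integrate the $p$th powers over $\omega$. This shows that $\Psi$ is a $K$-greedy system with $K=K(p)$. In the same way, after enlarging $K(p)$, the system $\Psi\times\mathcal H_\infty$ satisfies (1.3).

Let $\mathcal D_j$ be the partition of $[0,1)^2$ into dyadic rectangles with sides $2^{-j}$ and $2^{j-L}$. Put
$$f(\omega,z):=\sum_{j=1}^L\sum_{R\in\mathcal D_j}\sum_u\chi_{\{u_j=u\}}(\omega)\,h_R(z),\qquad m:=(1-\delta)qM.$$
The set $Y$ of pairs $(u,R)$ has $qM$ elements. For fixed $L$, the whole input is constructed in polynomial time.

Let $A\subset Y$ and $|A|=\delta qM$. Then $g_A$ is integer valued and $\int g_A=\delta L$. By the Cauchy–Schwarz inequality,
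$$\int g_A^2\le2\delta L\quad\Longrightarrow\quad F(A)\ge|\{g_A\ge1\}|\ge\delta L/2.\tag{4.1}$$

II. *The case* (Yes). Take $A:=\{(u,R)\in Y:u\in\Sigma\}$, so that $g_A=\sum_j\chi_\Sigma(u_j)$. Use $g_A^r\le L^r$ when $u_0\in\Sigma$, and $g_A^r\le g_A$ otherwise. This gives
$$F(A)\le\delta L^r+L\eta\delta\le2\delta L^r.$$
Hence
$$\sigma_m(f,\Psi\times\mathcal H_\infty)_p^p\le2K^p\delta L^r.\tag{4.2}$$

III. *The case* (No). We first show that
$$\|T\chi_B\|_2^2\le\delta/L\quad\text{for every vertex set }B\text{ with }|B|\le M\delta q.\tag{4.3}$$
The set $B':=\{T\chi_B>(2ML)^{-1}\}$ has at most $2M^2L\delta q$ elements. Split $B$ into at most $3M$ sets and $B'$ into at most $6M^2L$ sets, all of size at most $\delta q/2$. Any two of these sets lie in a common set of size $\delta q$. Therefore $\langle T\chi_B,\chi_{B'}\rangle\le18M^3L\eta\delta$. Since $0\le T\chi_B\le1$,
$$\|T\chi_B\|_2^2\le\frac{M\delta}{2ML}+18M^3L\eta\delta=\frac\delta L.$$

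Now take any $A\subset Y$ with $|A|=\delta qM$, and fix $z$. Let $R_j\in\mathcal D_j$ contain $z$, and put $B^{(j)}:=\{u:(u,R_j)\in A\}$. Then $|B^{(j)}|\le M\delta q$ and $g_A=\sum_j\chi_{B^{(j)}}(u_j)$. By conditional independence and (4.3),
$$\int_\Omega g_A(g_A-1)=\sum_{i\ne j}\langle T\chi_{B^{(i)}},T\chi_{B^{(j)}}\rangle\le\delta L.$$
Integrating over $z$, we find that $\int g_A^2\le2\delta L$ for every such $A$.

IV. *The test.* Suppose that the algorithm exists. Run it, and choose a set $A\subset Y$ of $\delta qM$ indices that it did not select. In the case (Yes), (1.3) and (4.2) give
$$F(A)\le2(CK^2)^p\delta L^r.$$
Since $r<1$, we can choose $L$ so that the right side is less than $\delta L/2$. Then $\int g_A^2>2\delta L$ by (4.1). In the case (No), part III gives $\int g_A^2\le2\delta L$.

The rational number $\int g_A^2$ is computable in polynomial time. So the two cases can be distinguished in polynomial time, a contradiction. ∎

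**Remark 4.1.** The systems in Theorem 4.1 are greedy bases of subspaces of $L_p$. We do not know whether, for $p<2$, an efficient near best algorithm exists for the tensor powers of every greedy basis of the whole space $L_p([0,1))$.
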